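# An index theorem for stochastically monotone projects under nonincreasing discounting and arbitrary exogenous arrivals

Claude

*Autonomous unpublished manuscript*

(dynamic allocation / finite horizon / arm-acquiring bandits)

**ABSTRACT** Gittins's theorem needs geometric discounting, and its extensions to arriving projects need time-homogeneous arrivals. We remove both requirements for projects that share a stochastically monotone transition law on a totally ordered space and a bounded nondecreasing reward function. With one project engaged per period, it is exactly optimal to engage one in the highest state. This holds for any finite number of projects, every summable nonincreasing discount sequence (in particular every finite horizon), and every exogenous stream of arrivals. Projects may also branch. For lazy chains on the line, stochastic monotonicity is necessary and sufficient for myopic play to be optimal for all strictly monotone rewards, increasing or decreasing. Without arrivals or branching, we express the value through one-project quantities.

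## Section 1. Introduction

A controller holds several projects and works on one of them in each period. The chosen project pays a reward and changes state at random, and the others wait. The reward of period $t$ carries a weight $\alpha_t$, and new projects may appear as time passes. When is a fixed ranking of the states all that the controller needs?

For $\alpha_t=\beta^t$ and no arrivals, Gittins (1) showed that such a ranking always exists, and Whittle (2) found a product formula for the value. Varaiya *et al.* (3) and Mandelbaum (4) dispensed with the Markov property. El Karoui and Karatzas (5) then derived the general theorem from an explicit expression for the loss caused by one wrong engagement (their Eq. 7.8).

This theory depends on homogeneity in time. The index theorem fails in general for other discount sequences (ref. 6, chapter 6), and for finite horizons one usually settles for approximation guarantees (7, 8). Arrivals are allowed if they are independent and identically distributed, or are generated by branching (3, 9, 10). General arrivals are not allowed, even under geometric discounting, since an unbeatable project that arrives on a known date acts as a deadline.

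We prove that homogeneity in time is unnecessary when the projects share a stochastically monotone transition law and a nondecreasing reward. Such laws include random walks, autoregressions with a nonnegative coefficient, sampled one-dimensional diffusions, and the posterior probability of one of two simple hypotheses. The rule "follow the leader" is then optimal simultaneously for all nonincreasing weights and all exogenous arrival streams.

Under geometric discounting and without arrivals this conclusion is classical, because the Gittins index increases with the state. See refs. 11 and 12 for diffusions and Lévy processes, and ref. 13 for Bayesian arms of two types. The closest exact results we know without geometric discounting concern special models: deteriorating rewards (4), two Bernoulli arms (6, 14), and one good arm hidden among two (15) or several (16). Jacka *et al.* (17) prove that a rank rule is optimal at all horizons in a decision problem for three diffusions. We know of no earlier result for general monotone laws with either a finite horizon or arbitrary arrivals. Comparing projects two at a time does not suffice: a project that dominates another path by path can be the worse choice when a third is present (*Example 5.1*).

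Like ref. 5, we compute the loss from one wrong engagement in terms of a family of auxiliary problems. In place of a retirement reward we offer an unlimited reserve of projects in a given state, a version of the restart problem of Katehakis and Veinott (18). The interchange of whole runs goes back to the early proofs of the index theorem (cf. ref. 3), and *Lemma 3.1* is the familiar invariance of a busy period under the order of service. The new ingredient is a joint induction on three quantities: the loss from a wrong engagement, the worth of an extra period, and the worth of improving a project.

*Section 2* states the problem, and *Section 3* gives identities valid for every transition law. The main theorem is in *Section 4*. *Section 5* contains a converse and a criterion for nonmonotone and non-markovian projects, and *Section 6* computes the value. Proofs are deferred to *Section 7*.

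## Section 2. The Dynamic Allocation Problem with Arrivals

Let $S$ be a standard Borel space with a Borel total order, for instance a Borel subset of the line. A *population* is a finite multiset of states. We write $x+w$ for the union of two populations and identify a state with a population of one. A *leader* of $x$ is a member in the state $\max x$.

A nonempty population $x_0$ is present at time $0$. At time $t$ the controller engages a member $b_t$ of $x_t$ and earns $r_t(b_t)$. That member is replaced by a random nonempty population $B_t$ with law $P(b_t,\cdot)$, and a given, possibly empty, population $y_{t+1}$ arrives:

$$x_{t+1}=x_t-b_t+B_t+y_{t+1}. \qquad [2.1]$$

We call the kernel $P$ *plain* if $B_t$ always has one member. This is the usual bandit model, and other kernels describe branching.

A *strategy* chooses $b_t$ on the basis of a filtration $\{\mathcal G_t\}$ to which $x_t$ is adapted and for which $B_t$ has conditional law $P(b_t,\cdot)$ given $\mathcal G_t$. The functions $r_t$ are Borel, with $\sum_t\sup|r_t|<\infty$. The aim is to maximize

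$$J=E\sum_{t=0}^\infty r_t(b_t). \qquad [2.2]$$

A strategy *follows the leader* if $b_t=\max x_t$ for all $t$. The way ties are broken does not affect the law of $\{x_t\}$.

Write $x\preceq x'$ if some injection of $x$ into $x'$ lowers no state. Equivalently, $x'$ has at least as many members as $x$, and its $j$th highest state is at least that of $x$ for every $j\le|x|$. This order is preserved by unions and by removing a leader from both sides. Our hypotheses are as follows.

**(M)** For $b\le b'$, there is a coupling of $B\sim P(b,\cdot)$ and $B'\sim P(b',\cdot)$ with $B\preceq B'$ a.s.

**(D)** For every $t$, the function $g_t\triangleq r_t-r_{t+1}$ is nondecreasing on $S$.

For a plain kernel on the line, (M) is ordinary stochastic monotonicity: $b\mapsto P(b,(a,\infty))$ is nondecreasing for each $a$.

A *discount sequence* will mean a nonnegative, nonincreasing, summable sequence $\{\alpha_t\}$. Condition (D) holds for $r_t=\alpha_th$ whenever $h$ is bounded and nondecreasing. The *horizon* $n$ is the case $\alpha_t=1_{\{t<n\}}$.

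## Section 3. A Family of Reserve Problems

Neither (M) nor (D) is assumed in this section. Let $V_t(x)$ be the expected reward from time $t$ onward when $x_t=x$ and the leader is followed. With $B\sim P(b,\cdot)$, put

$$Q_t(b;x)\triangleq r_t(b)+EV_{t+1}(x+B+y_{t+1}),\qquad R_t(b;x)\triangleq V_t(x+b)-Q_t(b;x). \qquad [3.1]$$

Thus $R_t(b;x)$ is the loss from engaging $b$ once, when the other projects form $x$, and following the leader afterward. It vanishes if $x$ is empty or $b\ge\max x$. The Bellman equation for $V$ is the assertion $R\ge0$.

In the *reserve problem* at level $z\in S$, a leader is engaged whenever some state exceeds $z$. Otherwise a fresh project in state $z$ is drawn from an unlimited supply and engaged. Let $V_t^z(x)$ be the expected reward from time $t$ onward. It depends only on the members of $x$ above $z$, and $x$ may be empty. Set

$$Q^z_t(b)\triangleq r_t(b)+EV^z_{t+1}(B+y_{t+1}),\qquad M_t(z)\triangleq V^z_t(\emptyset)=Q_t^z(z),$$

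$$L_t(z,b)\triangleq M_t(z)-Q^z_t(b),\qquad b\le z. \qquad [3.2]$$

All these quantities are taken to be zero at $t=\infty$.

To compare strategies, we draw all transitions in advance. Each project that is present at the start or arrives later is the root of an independent random tree, in which the children of a node in state $a$ have law $P(a,\cdot)$. Engaging a node replaces it by its children.

Fix a starting time $t$, a population, and a level $z$. Mark some of the members whose states are at most $z$; marks are not inherited. Call a project *due* if it is marked or its state exceeds $z$. A strategy *clears level $z$* if it engages a due project in every period before the first time $\rho\ge t$ at which none is present, and follows the leader from then on.

**LEMMA 3.1.** *The time $\rho\le\infty$, and the population $x_\rho$ on $\{\rho<\infty\}$, are the same random variables for all strategies that clear level $z$.*

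Now let a nonempty population $x$ be present at time $t$, and put $c=\max x$. Let $\{x_u\}_{u\ge t}$ be obtained from $x$ by following the leader, arrivals included. The *run* begun at $t$ ends at

$$\tau\triangleq\inf\{u>t:\ \max x_u\le c\}. \qquad [3.3]$$

**LEMMA 3.2.** *For every population $w$ and every $b\le c$,*

$$V_t(x+w)-EV_\tau(x_\tau+w)=V^c_t(w)-EV^c_\tau(w), \qquad [3.4]$$

$$R_t(b;x)=L_t(c,b)-EL_\tau(c,b)+ER_\tau(b;x_\tau). \qquad [3.5]$$

*Moreover, for any $b$ and $w$, and any population $v$ with no state above $b$,*

$$R_t(b;w+v)=R_t(b;w). \qquad [3.6]$$

Eq. **3.5** is our counterpart of Eq. 7.8 of ref. 5.

To determine signs in these identities, let $\theta_z(u)$ be the time $\rho$ for level $z$, starting time $u+1$, population $y_{u+1}$, and no marks. Without arrivals, $\theta_z(u)=u+1$.

**LEMMA 3.3.** *Let $f$ be a real sequence tending to $f(\infty)=0$. If $f(u)\ge Ef(\theta_c(u))$ for all finite $u\ge t$, then $f(t)\ge Ef(\tau)$.*

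## Section 4. Optimality of Following the Leader

**THEOREM 4.1.** *Assume (M) and (D). For every initial population and every arrival sequence, following the leader maximizes **2.2**. More precisely, $b\mapsto R_t(b;x)$ is nonnegative and nonincreasing for all $t$ and $x$, and every strategy satisfies*

$$V_0(x_0)-J\ \ge\ E\sum_{t=0}^\infty\big[g_t(\max x_t)-g_t(b_t)\big]\ \ge\ 0. \qquad [4.1]$$

If every $g_t$ is strictly increasing, inequality **4.1** shows that every optimal strategy follows the leader a.s.

*Remark 4.1:* The optimal rule uses nothing but the order of the current states. Suppose, then, that the arrivals, the rewards, and even $P$ are random, with $E\sum_t\sup|r_t|<\infty$. Suppose also that they are *exogenous*: conditionally on all of them, the model of *Section 2* and hypotheses (M) and (D) hold. By conditioning, following the leader does at least as well as any strategy that is told these data in advance. The arrival stream need not be stationary or independent over time.

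**COROLLARY 4.1.** *Let each arm be of type 0 or 1, independently, with its own prior probability. Given its type $k$, an arm yields independent rewards with law $F_k$, where $F_0,F_1$ are any laws with finite means $m_0\le m_1$. Then pulling an arm most likely to be of type 1 is Bayes optimal, for every discount sequence and every exogenous stream of new arms.*

The theorem also applies in continuous time. Let $X_1,\dots,X_d$ be real, right-continuous Markov processes with respect to independent filtrations $\mathcal F_i$, with a common semigroup $\{P_u\}$. As in ref. 19, a strategy is a process $T(t)\in[0,\infty)^d$ whose components are nondecreasing and sum to $t$, and such that $\{T(t)\le s\}\in\mathcal F(s)\triangleq\bigvee_i\mathcal F_i(s_i)$. It earns

$$E\sum_{i=1}^d\int_0^\infty\alpha(t)\,h(X_i(T_i(t)))\,dT_i(t).$$

**COROLLARY 4.2.** *Let every $P_u$ be stochastically monotone, let $h$ be nondecreasing with values in $[0,K]$, and let $\alpha:[0,\infty)\to[0,\infty)$ be nonincreasing and integrable. The strategy that selects a leader at each multiple of $\varepsilon$ and runs it for time $\varepsilon$ is within $\alpha(0)Kd\varepsilon$ of the optimal value.*

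## Section 5. The Role of Monotonicity

A plain kernel is *lazy* if $P(b,\{b\})\ge1/2$ for all $b$. Every continuous-time chain with bounded rates has a lazy uniformization. For $r_t=\alpha_th$, the *myopic* rule engages a project with the largest value of $h$.

**THEOREM 5.1.** *For a lazy plain kernel on a Borel subset of the line, the following are equivalent.*

(*i*) *$P$ is stochastically monotone.*

(*ii*) *For every bounded $h$ that is strictly increasing or strictly decreasing, the myopic rule is optimal with any two projects, no arrivals, and horizon two.*

(*iii*) *For every such $h$, the myopic rule is optimal for all initial populations, discount sequences, and arrival sequences.*

Without arrivals, Eq. **3.5** also gives a test for an arbitrary kernel, order, and bounded Borel $h$. Let $\Delta_n(c,b)$ be the value of $L_0(c,b)$ for the horizon $n$, with $\Delta_n=0$ for $n\le0$. Let $\lambda_c$ be the length of a run begun in state $c$.

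**PROPOSITION 5.1.** *Suppose there are no arrivals. For following the leader to be optimal for all initial populations and all discount sequences, it is necessary that $\Delta_n(c,b)\ge0$ for all $n$ and all $b\le c$. It is sufficient that*

$$\Delta_n(c,b)\ge E\Delta_{n-\lambda_c}(c,b)\qquad\text{for all } n \text{ and all } b\le c. \qquad [5.1]$$

*In particular, it is sufficient that $\Delta_n(c,b)$ be nondecreasing in $n\ge0$.*

*Remark 5.1:* This test applies to non-markovian projects of different kinds whose histories lie in standard Borel spaces. Take as a state the label of a project together with its history, and order the states by the priority rule in question, tie-breaking included.

The order in *Theorem 4.1* cannot be merely partial.

*Example 5.1:* There are three independent projects, and the horizon is four.

- Project 1 pays $0$ and then a prize of $1$ or $2$.
- Project 2 pays $0$ and then a prize of $0$ or $2$.
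- Project 3 pays $0,0,2$.

The two values of each prize are equally likely, and the first engagement of a project reveals its prize. All later payments are zero. Project 1 dominates project 2 under the obvious coupling, yet every optimal strategy begins with project 2.

## Section 6. A Representation of the Value

Suppose there are $d$ projects, a plain kernel, and no arrivals. Let $r_t=\alpha_th$, with $h$ bounded and $\{\alpha_t\}$ a discount sequence. Let $X^z$ be the chain *reflected at $z$*: it starts at $z$, moves according to $P$, and is put back at $z$ whenever it would fall lower. Then $M_t(z)=\sum_u\alpha_{t+u}Eh(X^z_u)$, and we define

$$\mu_t(z)\triangleq M_t(z)-M_{t+1}(z)=\sum_{u=0}^\infty(\alpha_{t+u}-\alpha_{t+u+1})\,Eh(X^z_u). \qquad [6.1]$$

Let $\sigma_i(z)\ge0$ be the number of engagements after which project $i$ is first at or below $z$. These variables are independent for different $i$.

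**THEOREM 6.1.** *In this setting, follow the leader and put $\underline c_t=\min_{u\le t}\max x_u$. Then*

$$V_0(x_0)=\sum_{t=0}^\infty E\mu_t(\underline c_t),\qquad \{\underline c_t>z\}=\Big\{\sum_{i=1}^d\sigma_i(z)>t\Big\}. \qquad [6.2]$$

*If (M) holds and $h$ is nondecreasing, this is the optimal value.*

For $S=\{1,\dots,k\}$ the formula reads

$$V_0(x_0)=\sum_{t=0}^\infty\Big[\mu_t(1)+\sum_{z=1}^{k-1}\big(\mu_t(z+1)-\mu_t(z)\big)\Pr\Big\{\sum_{i=1}^d\sigma_i(z)>t\Big\}\Big]. \qquad [6.3]$$

For the horizon $n$ we have $\mu_t(z)=Eh(X^z_{n-1-t})$ when $t<n$. Each level then requires $O(n)$ matrix–vector products and $d$ convolutions. The value is thus found in $O(nk^3+dkn^2)$ arithmetic operations, whereas dynamic programming ranges over $\binom{d+k-1}{d}$ populations.

*Remark 6.1:* For $\alpha_t=\beta^t$ we have $\mu_t=(1-\beta)\beta^tM_0$, and in the monotone case $M_0(z)$ is the Gittins index in its restart form (18). Eq. **6.2** then reduces to Mandelbaum's representation (ref. 4; Eqs. 6.2 and 6.3 of ref. 5). Summing over $t$ in Eq. **6.3** produces the factors $1-\prod_iE\beta^{\sigma_i(z)}$ of Whittle's formula.

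## Section 7. Proofs

*Proof of Lemma 3.1:* Call a node *required* if it and all its ancestors are due. Let $\Lambda(u)\le\infty$ count the required nodes in the trees of the projects that are present at $t$ or arrive by time $u$.

Before $\rho$, a clearing strategy engages one required node per period, and any due project present at a time $u\le\rho$ is a required node. Conversely, if a required node in an available tree has not been engaged, its first unengaged ancestor (possibly itself) is present and due. Hence

$$\rho=\inf\{u\ge t:\ \Lambda(u)=u-t\}.$$

If $\rho$ is finite, the nodes engaged before $\rho$ are exactly those counted by $\Lambda(\rho)$. They determine $x_\rho$. ∎

*Proof of Lemma 3.2:* Consider a strategy that clears level $c$, and let $J$ be its expected reward from time $t$. Let $J^c$ be its expected reward if from time $\rho$ it proceeds instead as in the reserve problem at level $c$. Then

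$$J-J^c=E[V_\rho(x_\rho)-M_\rho(c)]. \qquad [7.1]$$

By *Lemma 3.1*, this difference is the same for all clearing strategies.

For Eq. **3.4**, start from $x+w$ and mark a leader of $x$. One clearing strategy follows the leader, breaking ties in favor of the marked project. It has $J=V_t(x+w)$. It also has $J^c=V^c_t(w)$, since the marked project serves as the first draw from the reserve.

A second clearing strategy follows the leader with $w$ set aside until $\tau$, and with $w$ included afterward. If $G$ is its reward before $\tau$, then

$$J=E[G+V_\tau(x_\tau+w)],\qquad J^c=E[G+V^c_\tau(w)].$$

Equating the two differences gives Eq. **3.4**.

Next start from $x+b$, and mark both $b$ and a leader of $x$. One clearing strategy engages $b$ and then follows the leader, favoring the other marked project in ties. Another sets $b$ aside during the run, engages it at $\tau$, and then follows the leader. Equating their differences gives

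$$Q_t(b;x)-Q^c_t(b)=E[Q_\tau(b;x_\tau)-Q^c_\tau(b)].$$

Combine this with Eq. **3.4** for $w=b$. Since $V^c_u(b)=M_u(c)$, we obtain Eq. **3.5**.

For Eq. **3.6**, start from $w+v+b$ and mark $b$. Following the leader, with ties broken in favor of the marked project, clears level $b$. So does engaging $b$ first and then following the leader. By *Lemma 3.1* these two strategies have the same expected reward from $\rho$ onward. Hence $R_t(b;w+v)$ is the difference of their expected rewards before $\rho$, in which $v$ plays no part. ∎

*Proof of Lemma 3.3:* Mark a leader of $x$, so that $\tau$ is the clearing time of level $c$. By *Lemma 3.1* we may compute it with any clearing strategy. Choose one that gives priority to due nodes in the trees of projects arriving after $t$, and turns to the tree of the marked project only when no such node is present.

Put $u_0=t$ and $u_{j+1}=\theta_c(u_j)$, with $\theta_c(\infty)=\infty$. The periods left for the marked tree are $u_0,u_1,\dots$. If that tree has $\nu\le\infty$ required nodes, then $\tau=u_\nu$, where $u_\infty=\infty$.

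The event $\{u_j=u\}$ depends only on the trees arriving in $(t,u]$, and $\theta_c(u)$ only on those arriving after $u$. Therefore $Ef(u_{j+1})\le Ef(u_j)$. It follows that $Ef(u_j)\le f(t)$ for all finite $j$, and for $j=\infty$ by bounded convergence. Since $\nu$ is independent of $\{u_j\}$, the lemma follows. ∎

*Proof of Theorem 4.1:* Suppose first that $r_t=0$ for $t\ge N$, where $N\ge1$. Then $N$ copies of $z$ serve as an unlimited reserve:

$$V^z_t(w)=V_t(w+Nz). \qquad [7.2]$$

For nonempty $x$, define the worth of the period $t$ as

$$W_t(x)\triangleq V_t(x)-V_{t+1}(x+y_{t+1}).$$

For populations $w\preceq w'$, which we suppress in the notation, define

$$\gamma^z(t)\triangleq V^z_t(w')-V^z_t(w),\qquad \eta^z(t)\triangleq V^z_{t+1}(w'+y_{t+1})-V^z_{t+1}(w+y_{t+1}).$$

We prove three statements together by backward induction on $t$.

(I$_t$) $W_t(x)\le W_t(x')$ whenever $\emptyset\neq x\preceq x'$.

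(II$_t$) $\gamma^z(t)\ge\eta^z(t)\ge E\gamma^z(\theta_z(t))$ for all $z$ and all $w\preceq w'$.

(III$_t$) $b\mapsto R_t(b;x)$ is nonincreasing for every $x$.

For $t\ge N$ every term is zero. Fix $t<N$ and assume all three statements at all later times.

*Step 1: (I$_t$).* Write $x=v+c$ with $c=\max x$, and let $x_{t+1}=v+B+y_{t+1}$ with $B\sim P(c,\cdot)$. Then

$$V_t(x)=r_t(c)+EV_{t+1}(x_{t+1}).$$

By Eqs. **3.1** and **3.6**,

$$V_{t+1}(x+y_{t+1})=R_{t+1}(c;y_{t+1})+r_{t+1}(c)+EV_{t+2}(x_{t+1}+y_{t+2}).$$

Subtraction gives

$$W_t(x)=g_t(c)-R_{t+1}(c;y_{t+1})+EW_{t+1}(x_{t+1}). \qquad [7.3]$$

Replacing $x$ by $x'\succeq x$ does not lower $c$. Thus the first term does not decrease, by (D), and neither does the second, by (III$_{t+1}$). By (M) we can couple the next populations so that $x_{t+1}\preceq x'_{t+1}$. Hence the third term does not decrease either, by (I$_{t+1}$).

*Step 2: (II$_t$).* By Eq. **7.2** and (I$_t$),

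$$\gamma^z(t)-\eta^z(t)=W_t(w'+Nz)-W_t(w+Nz)\ge0.$$

For the other inequality, put $\Gamma_u(x)\triangleq V^z_u(x+w')-V^z_u(x+w)$. Let $\rho(u,x)$ be the time at which level $z$ is cleared, starting from $x$ at time $u$ with no marks. We claim that

$$\Gamma_u(x)\ge E\gamma^z(\rho(u,x))\qquad\text{for all } u>t \text{ and all } x. \qquad [7.4]$$

We use backward induction on $u$. Both sides vanish for $u\ge N$. If $x$ has no state above $z$, then $\rho(u,x)=u$ and equality holds.

Otherwise let $c=\max x>z$, and let $\tau$ be the end of the run begun from $x$ at time $u$. Apply Eq. **3.4** to $w'+Nz$ and to $w+Nz$, and subtract. Copies of $z$ do not affect $V^c$, so

$$\Gamma_u(x)-E\Gamma_\tau(x_\tau)=\gamma^c(u)-E\gamma^c(\tau).$$

The right side is nonnegative by *Lemma 3.3*, because (II) holds at level $c$ at all times from $u$ onward.

Following the leader clears level $z$, and $c>z$. Hence $u<\tau\le\rho(u,x)$. The Markov property at $\tau$ and inequality **7.4** at later times now give $E\Gamma_\tau(x_\tau)\ge E\gamma^z(\rho(u,x))$, which proves the claim.

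Taking $u=t+1$ and $x=y_{t+1}$ in **7.4** yields $\eta^z(t)\ge E\gamma^z(\theta_z(t))$.

*Step 3: (III$_t$).* We may assume that $x$ is nonempty, with $c=\max x$. Since $R_t(b;x)=0$ for $b\ge c$, it suffices to consider $b\le b'\le c$. Let $(B,B')$ be the coupling in (M). By Eq. **3.2**,

$$L_u(c,b)-L_u(c,b')=f_1(u)+f_2(u),$$

where $f_1(u)=r_u(b')-r_u(b)$ and $f_2(u)$ is the average of $\eta^c(u)$ over $(w,w')=(B,B')$.

By (D), $f_1$ is nonincreasing. Since $\tau\ge t+1$,

$$f_1(t)-Ef_1(\tau)\ge f_1(t)-f_1(t+1)=g_t(b')-g_t(b).$$

Statement (II) is now known at all times $u\ge t$, and it gives

$$\eta^c(u)\ge E\gamma^c(\theta_c(u))\ge E\eta^c(\theta_c(u)).$$

Thus $f_2(t)\ge Ef_2(\tau)$, by *Lemma 3.3*. Finally, $R_\tau(b;x_\tau)\ge R_\tau(b';x_\tau)$ by (III) at later times. Inserting these three facts in Eq. **3.5**, we find

$$R_t(b;x)-R_t(b';x)\ge g_t(b')-g_t(b)\ge0,\qquad b\le b'\le\max x. \qquad [7.5]$$

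This completes the induction.

*Step 4: general rewards and verification.* Each $r_t=\sum_{u\ge t}g_u$ is nondecreasing, so the truncated rewards $r_t1_{\{t<N\}}$ satisfy (D). As $N\to\infty$, the corresponding functions $V_t$ and $R_t$ converge uniformly. Therefore inequality **7.5** holds in general. With $b'=\max x$ it gives

$$R_t(b;x)\ge g_t(\max x)-g_t(b),\qquad b\le\max x.$$

For an arbitrary strategy,

$$E[r_t(b_t)+V_{t+1}(x_{t+1})\mid\mathcal G_t]=V_t(x_t)-R_t(b_t;x_t-b_t).$$

Since $\sup|V_t|\to0$, summing over $t$ gives

$$V_0(x_0)-J=\sum_{t=0}^\infty ER_t(b_t;x_t-b_t). \qquad [7.6]$$

The loss in period $t$ is zero when $b_t$ is a leader. Otherwise $\max(x_t-b_t)=\max x_t$, and the preceding bound applies. This proves **4.1**. ∎

*Proof of Corollary 4.1:* Take as the state the posterior probability $p$ of type 1. The expected reward $m_0+p(m_1-m_0)$ is nondecreasing in $p$, so only (M) needs checking.

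Let $U$ be the density $dF_1/d(F_0+F_1)$ evaluated at the next observation. Relative to a common measure, the laws of $U$ under $F_1$ and $F_0$ have densities $u$ and $1-u$. The first is therefore stochastically larger, and the law of $U$ under $pF_1+(1-p)F_0$ increases stochastically with $p$.

For $0<p<1$, the next state is $pU/[pU+(1-p)(1-U)]$, which is nondecreasing in both $p$ and $U$. The extreme states $0$ and $1$ are absorbing. Hence (M) holds. ∎

*Proof of Corollary 4.2:* Strategies that switch only at multiples of $\varepsilon$ form a problem as in *Section 2*, with kernel $P_\varepsilon$ and rewards

$$r_j(b)=\int_0^\varepsilon\alpha(j\varepsilon+u)\,P_uh(b)\,du.$$

Both (M) and (D) hold, so following the leader is best among them. It remains to approximate an arbitrary $T$ by such a strategy. The approximation is of a standard kind (cf. ref. 19), and we include it for the sake of the error bound.

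For $s\in\varepsilon\mathbf N_0^d$, let $e(s)=\max\{t:T(t)\le s\}$. The vector $T(e(s))$ is the supremum of $T(t)1_{\{T(t)\le s\}}$ over rational $t$, so it is $\mathcal F(s)$-measurable. By continuity of $T$, some $i$ satisfies $T_i(e(s))=s_i$. Let $T'$ be the strategy that, on reaching $s$, runs the first such project for time $\varepsilon$.

By induction on the steps, throughout the step begun at $s$ we have

$$T(e(s))\le T'(t)\le T(e(s))+\varepsilon(1,\dots,1).$$

Summing coordinates gives $0\le t-e(s)\le d\varepsilon$. Put $A(s)=\sum_i\int_0^{s_i}h(X_i(u))\,du$. Then

$$A(T(t))-A(T'(t))\le A(T(t))-A(T(e(s)))\le Kd\varepsilon.$$

The reward of $T$ equals $\int_0^{\alpha(0)}A(T(t_a))\,da$, where $t_a=\sup\{t:\alpha(t)>a\}$, and likewise for $T'$. The bound follows. ∎

*Proof of Theorem 5.1:* Stochastic monotonicity of a plain kernel is unchanged when the order is reversed. Thus (*i*) implies (*iii*) by *Theorem 4.1*, and (*iii*) contains (*ii*).

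Assume (*ii*), and fix states $b<c$ and a real number $a$. There are three cases.

- If $a\ge c$, take $h=1_{(a,\infty)}+\varepsilon\arctan$. The myopic rule begins with $c$. Compare it with beginning with $b$ and then playing myopically. As $\varepsilon\downarrow0$ we get $P(c,(a,\infty))\ge P(b,(a,\infty))$.
- If $a<b$, the same argument with $h=1_{(-\infty,a]}-\varepsilon\arctan$ gives $P(b,(-\infty,a])\ge P(c,(-\infty,a])$.
- If $b\le a<c$, laziness gives $P(b,(a,\infty))\le1/2\le P(c,(a,\infty))$.

Hence (*i*) holds. ∎

*Proof of Proposition 5.1:* For the horizon $n$, Eq. **7.2** gives $R_0(b;nc)=\Delta_n(c,b)$. This proves necessity.

For sufficiency, Eq. **3.5** reads

$$R_t(b;x)=\Delta_{n-t}(c,b)-E\Delta_{n-t-\lambda_c}(c,b)+ER_\tau(b;x_\tau),\qquad b\le c=\max x.$$

Condition **5.1** and backward induction give $R\ge0$, and Eq. **7.6** gives optimality for the horizon $n$. Every discount sequence is a nonnegative combination of horizons, since $\alpha_t=\sum_{n>t}(\alpha_{n-1}-\alpha_n)$. ∎

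*Proof for Example 5.1:* Begin with project 2. If its prize is $0$, spend the three remaining periods on project 3. If its prize is $2$, collect it and engage project 1 twice. The expected reward is $\frac12\cdot2+\frac12(2+\frac32)=\frac{11}4$.

A strategy that engages project 3 at all can receive at most one positive payment, so it earns at most $2$. In particular, beginning with project 3 yields at most $2$.

Now begin with project 1, and let its prize be $p\in\{1,2\}$. If the second engagement is not of project 3, that project can no longer pay, and the conditional expected reward is at most $p+1$. If it is of project 3, the reward is at most $2\le p+1$. Beginning with project 1 therefore yields at most $\frac52<\frac{11}4$. ∎

*Proof of Theorem 6.1:* Divide time into successive runs. During a run begun at time $t$ by a leader in state $c$, we have $\underline c_u=c$. The reserve problem at level $c$ begins with a run of the same law and starts afresh at its end $\tau$. The conditional expected reward of the run is therefore

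$$M_t(c)-EM_\tau(c)=E\sum_{u=t}^{\tau-1}\mu_u(c).$$

Since $|\mu_u|\le\alpha_u\sup|h|$, we may sum over the runs. This gives the first identity in **6.2**.

Following the leader clears every level $z$, and by the proof of *Lemma 3.1* it does so at time $\sum_i\sigma_i(z)$. This gives the second identity. The last assertion is *Theorem 4.1*. ∎

---

1. Gittins, J. C. (1979) *J. R. Stat. Soc. B* **41,** 148–164.
2. Whittle, P. (1980) *J. R. Stat. Soc. B* **42,** 143–149.
3. Varaiya, P., Walrand, J. & Buyukkoc, C. (1985) *IEEE Trans. Autom. Control* **AC-30,** 426–439.
4. Mandelbaum, A. (1986) *Probab. Theory Rel. Fields* **71,** 129–147.
5. El Karoui, N. & Karatzas, I. (1993) *Proc. Natl. Acad. Sci. USA* **90,** 1232–1236.
6. Berry, D. A. & Fristedt, B. (1985) *Bandit Problems: Sequential Allocation of Experiments* (Chapman & Hall, London).
7. Guha, S. & Munagala, K. (2013) *Approximation Algorithms for Bayesian Multi-Armed Bandit Problems*, arXiv:1306.3525.
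8. Farias, V. & Madan, R. (2008) *Irrevocable Multi-Armed Bandit Policies*, arXiv:0806.4133.
9. Whittle, P. (1981) *Ann. Probab.* **9,** 284–292.
10. Weiss, G. (1988) *Probab. Eng. Inf. Sci.* **2,** 269–278.
11. Karatzas, I. (1984) *Ann. Probab.* **12,** 173–192.
12. Kaspi, H. & Mandelbaum, A. (1995) *Ann. Appl. Probab.* **5,** 541–565.
13. Banks, J. S. & Sundaram, R. K. (1992) *J. Appl. Probab.* **29,** 625–632.
14. Berry, D. A. (1972) *Ann. Math. Stat.* **43,** 871–897.
15. Feldman, D. (1962) *Ann. Math. Stat.* **33,** 847–856.
16. Rodman, L. (1978) *Ann. Probab.* **6,** 491–498.
17. Jacka, S., Warren, J. & Windridge, P. (2011) *Ann. Appl. Probab.* **21,** 1795–1826.
18. Katehakis, M. N. & Veinott, A. F., Jr. (1987) *Math. Oper. Res.* **12,** 262–268.
19. Mandelbaum, A. (1987) *Ann. Probab.* **15,** 1527–1556.
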